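\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{mdframed}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\step}[1]{$\mathbf{#1}^{\circ}$.}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ent}{\mathsf{Ent}_d}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\intr}{int}
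\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Diag}{Diag}

\title{Randomization Accelerates Derivative-Free\\ Entropy-Smooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a convex function on the $d$-simplex that is $L$-smooth relative to negative entropy.
Aguirre and Ostrovskii showed that a deterministic method using $T$ gradients has worst-case error
$\Omega(L/T)$ when $d=\Omega(T^2)$. These gradients amount to about $dT$ numbers.
We prove that $dT$ exact \emph{function values}, queried by a randomized method, give error
$O(L\log^3(d)/T^2)$ with probability at least $2/3$, for every $T\le d$.
Randomness is necessary in high dimension: when $d=\Omega(T^{24})$, every deterministic method
using $dT$ exact values has worst-case error $\Omega(L/T)$.
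The accelerated rate holds on any convex body, for any bounded potential whose inverse Hessian is
concave. This includes von Neumann entropy on the spectraplex. At the cost of further logarithmic
factors, which also involve a bound on the initial gap, it extends to the logarithmic barrier and
to $-\log\det$. All bounds count oracle calls, not arithmetic operations.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider the problem
\[
\min_{x\in\Delta_d} f(x),
\]
where $\Delta_d\subset\R^d$ is the probability simplex and the curvature of $f$ is dominated by that
of the negative entropy $h(x)=\sum_i x_i\log x_i$. For a convex function $\phi$ that is
differentiable at $u$, write
\[
D_\phi(x,u)=\phi(x)-\phi(u)-\ip{\nabla\phi(u)}{x-u}.
\]
Following \cite{BBT,LFN}, we call $f$ \emph{$L$-smooth relative to} the potential $\phi$ if
$D_f\le LD_\phi$.

\begin{definition}[\cite{AO}]
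The class $\Ent(L)$ consists of the continuous convex functions $f:\Delta_d\to\R$ that are $C^1$ on
$\ri(\Delta_d)$ and satisfy $D_f\le LD_h$ on $\Delta_d\times\ri(\Delta_d)$.
\end{definition}

On this class, $T$ steps of mirror descent give error at most $L\log(d)/T$ \cite{BBT,LFN}.
Whether Nesterov's rate $T^{-2}$ can be reached has been a central question about relative
smoothness. Dragomir, Taylor, d'Aspremont and Bolte \cite{DTAB} gave a negative answer for an
adversarial potential. Aguirre and Ostrovskii \cite{AO} did so for entropy itself: if
$d=\Omega(T^2)$, every deterministic first-order method has worst-case error $\Omega(L/T)$ on
$\Ent(L)$ after $T$ queries.

A budget of $T$ gradients imposes two restrictions. The method receives only about $dT$ numbers,
and it receives them at only $T$ points. For Euclidean smoothness, lifting the second restriction
does not improve the rate. For $T\le d$, the best accuracy attainable with $dT$ function values has
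order $T^{-2}$, and Nesterov's method with finite differences attains it \cite{Dorn}.
For entropy, finite differences give $T^{-1}$. It is therefore natural to ask:
\begin{mdframed}
\centering\emph{Do $dT$ function values suffice for accuracy $\widetilde O(L/T^2)$ on $\Ent(L)$?}
\end{mdframed}

\paragraph{Our results.}
They do for randomized methods. In high dimension they do not for deterministic ones.

\begin{theorem}
\label{th:main}
There is a universal constant $C$ such that the following holds for all $L>0$ and all integers
$d\ge4$ and $T\ge1$.
\begin{enumerate}
\item[(a)] If $T\le d$, there is a randomized method that queries at most $dT$ exact values of
$f\in\Ent(L)$, all in $\ri(\Delta_d)$, and returns $\hat x$ such that, with probability at least $2/3$,
\[
f(\hat x)-\min_{\Delta_d}f\le \frac{CL\log^3 d}{T^2}.
\]
\item[(b)] If $d\ge CT^{24}$, then for every deterministic method that queries at most $dT$ exact
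values and returns $\hat x\in\Delta_d$, there is $f\in\Ent(L)$ such that
\[
f(\hat x)-\min_{\Delta_d}f\ge \frac{L}{2800\,T}.
\]
\end{enumerate}
\end{theorem}

Thus the obstruction found in \cite{AO} disappears when the same number of scalar measurements is
made one at a time, in random directions. Some remarks are in order.
\begin{itemize}
\item[R1.] The method in (a) is fully sequential, so there is no conflict with \cite{AO}. It offers no
gain when a whole gradient is as cheap as one value.
\item[R2.] Values are exact real numbers, and only oracle calls are counted. Between calls the method
computes moments of log-concave distributions. We do not analyze its running time or its
sensitivity to noise.
\item[R3.] Mirror descent with finite differences matches (b) up to a factor $O(\log d)$. We have not
optimized the exponent $24$. We do not prove a randomized lower bound matching (a) on the simplex.
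\item[R4.] Running the method $k$ times and keeping the best output reduces the failure probability
to $3^{-k}$.
\end{itemize}

Part (a) is a case of Theorem~\ref{th:general}. That theorem applies to any $n$-dimensional convex
body and any potential of oscillation at most $R$ whose inverse Hessian is concave. It gives accuracy
$LR/T^2$ with $O((nT+T^2)\log(nT))$ values. For smooth potentials, concavity of the inverse Hessian
is equivalent to joint convexity of $D_\phi$ \cite{BB}, which is the property behind the hard
instances of \cite{AO}. The theorem covers entropy on any compact convex subset of the simplex that
meets its relative interior, and von Neumann entropy. It also covers the Euclidean potential, for which
$\Omega(n\min\{n,T\})$ values are necessary \cite{Dorn}. So for $T\le n$ it cannot be improved in this
generality, apart from the logarithm.

The logarithmic barrier, singled out in \cite{AO} as the main remaining case, does not have a jointly
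convex divergence. In Theorem~\ref{th:barrier} we reduce it to polylogarithmically many entropic
problems. This yields the accelerated derivative-free rate for $-\sum_i\log x_i$ and for $-\log\det X$,
under arbitrary closed convex constraints and given a bound on the initial gap. We do not address the
gradient complexity for these two potentials.

\paragraph{Summary of the approach.}
An accelerated method takes mirror steps at a point $z$ and queries at an average $y$ of past values of
$z$. Its analysis compares $\nabla^2\phi(y)$ with $\nabla^2\phi(z)$ along the step. For entropy and a
gradient step, the ratio can be as large as $\max_i z_i/y_i$. Along a random direction only the mean
$d^{-1}\sum_i z_i/y_i$ matters. This mean cannot be large for long: when it is, moving $y$ towards $z$
increases $\sum_i\log y_i$, which is bounded above. For a general potential, concavity of the inverse
Hessian gives the same argument with a log-determinant.

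Two further ingredients control the random steps. First, we clip them. By rotational symmetry, clipping
multiplies the expected step by an unknown scalar, and we cancel this scalar exactly by damping the
averaging. Second, we use a log-Laplace mirror map. The Brascamp--Lieb inequality compares it with the
potential, and the thin-shell theorem bounds the drift caused by its nonlinearity.

For the lower bound, we hide a nearly sparse descent direction from each batch of about $d/4$ queries,
by projecting a sparse vector onto their orthogonal complement. A truncation that preserves convexity
and relative smoothness prevents the method from detecting later directions with concentrated queries.

\paragraph{Related work.}
Accelerated random search under Euclidean smoothness is due to Nesterov and Spokoiny \cite{NS};
see \cite{GDG} for non-Euclidean prox-functions under the same smoothness assumption. Randomized
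coordinate methods under relative smoothness are analyzed, without acceleration, in \cite{HR}.
The accelerated Bregman methods of \cite{HRX,Scieur,YTT} have rates that depend on triangle scaling
or on other geometric conditions. Dorn et al.\ \cite[Appendix~P]{Dorn} give exact-value lower bounds
under relative smoothness and leave the sharp complexity for general fixed potentials open.
With $\widetilde O(n^2)$ values one can minimize any bounded convex function to inverse polynomial
accuracy \cite{LSV}, so $T\le n$ is the range of interest here.

Several of our tools are standard. The coupling of two sequences follows \cite{AT} and its randomized
form \cite{FR}, and adapting it to the local Hessian ratio is in the spirit of \cite{HRX}.
Log-determinant potentials are common in online learning \cite{HAK}. The use of the divergence theorem
for spherical gradient estimates goes back to \cite{NY,FKM}. Log-Laplace transforms serve as barriers
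and regularizers in \cite{BE,GLLST}. The lower bound uses a smoothed maximum with increasing offsets, as
in \cite{GN,AO}. Choosing a direction orthogonal to a batch of answered queries is a known device from
Euclidean lower bounds. The resulting gap between deterministic and randomized measurements parallels
the one in sparse recovery \cite{CDD}.

\paragraph{Roadmap.}
Section~\ref{sec:blocks} states the general upper bound and prepares its ingredients.
Section~\ref{sec:upper} proves it. Section~\ref{sec:lower} proves Theorem~\ref{th:main}(b).
Section~\ref{sec:ext} treats von Neumann entropy and the logarithmic barrier.

\paragraph{Notation.}
The letter $C$ denotes a universal constant that may change between occurrences, and $\widetilde O$
hides logarithmic factors. We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_Q^2=\ip{Qv}{v}$ for a
positive definite $Q$, and $\preceq$ for the semidefinite order. For a vector $v$, the absolute value
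$|v|$ is entrywise. Derivatives on a convex set are taken within its affine hull.

\section{Building blocks}
\label{sec:blocks}

\subsection{Oracle model and formal statement of the upper bound}

\begin{definition}
Let $\cX$ be a compact convex set of dimension $n$, and identify its affine hull with $\R^n$.
A continuous function $\phi:\cX\to\R$ is an \emph{admissible potential} if it is $C^2$ on $\intr\cX$,
its Hessian is positive definite there, and
\[
M(x):=\nabla^2\phi(x)^{-1}
\]
is concave on $\intr\cX$ with respect to $\preceq$.
\end{definition}

Admissibility is preserved by positive scaling, by adding affine functions, and by affine changes of
coordinates. It is also preserved by restriction to a compact convex subset that meets $\intr\cX$.
Indeed, if the columns of $E$ form a basis of the tangent space of the subset, then
\[
\ip{(E^\top\nabla^2\phi(x)E)^{-1}c}{c}=\min\{\ip{M(x)g}{g}:E^\top g=c\},
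\]
and a minimum of concave functions is concave. On $[0,1]^d$ the entropy has $M(x)=\Diag(x)$. Hence $h$
is admissible on $\Delta_d$.

A \emph{value method} knows $\cX$, $\phi$ and $L$. It queries points adaptively, receives the exact
value of $f$ at each, and returns a point of $\cX$. Computation between queries is unrestricted.

\begin{theorem}
\label{th:general}
Let $\phi$ be admissible on $\cX$, with $n\ge3$ and $\max\phi-\min\phi\le R$. For every $N\ge n+1$ there
is a randomized value method that makes at most $N$ queries, all in $\intr\cX$, with the following
guarantee. If $f:\cX\to\R$ is continuous, convex, $C^1$ on $\intr\cX$ and $L$-smooth relative to
$\phi$, then with probability at least $2/3$ the output $\hat x$ satisfies
\begin{equation}
\label{eq:rate}
f(\hat x)-\min_{\cX}f\le CLR\left(\frac{n^2\log^2N}{N^2}+\frac{\log N}{N}\right).
\end{equation}
In particular, for $T\ge1$, accuracy $LR/T^2$ is reached with $O((nT+T^2)\log(nT))$ queries.
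\end{theorem}

Theorem~\ref{th:main}(a) follows by taking $n=d-1$, $R=\log d$ and $N=dT\le d^2$.

The method uses values only to form finite differences. For $y\in\intr\cX$, $v\in\R^n$ and small $s>0$,
\begin{equation}
\label{eq:fd}
0\le\frac{f(y+sv)-f(y)}{s}-\ip{\nabla f(y)}{v}\le\frac{LD_\phi(y+sv,y)}{s}.
\end{equation}
The right-hand side is known to the method and tends to zero with $s$. So two queries give a
directional derivative to any prescribed accuracy.

\subsection{Curvature along chords}

\begin{lemma}
\label{lem:chord}
Let $\phi$ be admissible and let $u,v\in\intr\cX$. Put $x_s=(1-s)u+sv$ and
$k(s)=\|v-u\|^2_{\nabla^2\phi(x_s)}$. Then, for $0<s<1$,
\begin{equation}
\label{eq:chord1}
k(s)\le\frac{\min_{[0,1]}k}{\min\{s,1-s\}}.
\end{equation}
If $0\le\phi\le1$, then also
\begin{equation}
\label{eq:chord2}
\|v-x_s\|^2_{\nabla^2\phi(x_s)}\le 8/s.
\end{equation}
\end{lemma}

\begin{proof}
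Assume $u\ne v$. The function $1/k(s)=\min\{\ip{M(x_s)g}{g}:\ip{g}{v-u}=1\}$ is positive and concave on
$[0,1]$. It is therefore at least $\min\{s,1-s\}$ times its maximum, which is \eqref{eq:chord1}.
If $0\le\phi\le1$, then $\frac14\min k\le\phi(u)+\phi(v)-2\phi(x_{1/2})\le2$. The left-hand side of
\eqref{eq:chord2} equals $(1-s)^2k(s)$, so \eqref{eq:chord2} follows from \eqref{eq:chord1}.
\end{proof}

\subsection{A log-Laplace mirror map}

In the rest of this section, $\phi$ is admissible, $n\ge3$, and
\begin{equation}
\label{eq:normal}
0\le\phi\le1,\qquad \{\|x\|\le1\}\subseteq\cX\subseteq\{\|x\|\le n\}.
\end{equation}
The inclusions can always be arranged by John's theorem. For $\theta\in\R^n$ define
\[
\Psi(\theta)=\frac1n\log\left(\frac1{\vol\cX}\int_{\cX}e^{n(\ip{\theta}{x}-\phi(x))}\,dx\right),
\qquad z(\theta)=\nabla\Psi(\theta),\qquad P(\theta)=\nabla^2\Psi(\theta).
\]
Let $\pi_\theta$ be the log-concave probability measure on $\cX$ with density proportional to the
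integrand. Its mean is $z(\theta)\in\intr\cX$, and $P(\theta)=n\Cov(\pi_\theta)\succ0$.
We abbreviate $\|v\|_\theta=\|v\|_{P(\theta)}$.

We use three known facts about log-concave measures.
\begin{itemize}
\item \emph{Brascamp--Lieb inequality} \cite{BL}. If $x$ has density proportional to $e^{-V}$ on an open
convex set, with $V\in C^2$ and $\nabla^2V\succ0$, then $\Cov(x)\preceq\E[\nabla^2V(x)^{-1}]$.
\item \emph{Borell's lemma} \cite{Borell}. A real log-concave random variable satisfies
$\E Y^4\le C(\E Y^2)^2$.
\item \emph{Thin-shell theorem} \cite{KL}. A log-concave random vector $Y\in\R^k$ with mean zero and
identity covariance satisfies $\Var\|Y\|^2\le Ck$.
\end{itemize}

\begin{lemma}
\label{lem:mirror}
There is a universal $\rho_0\in(0,1]$ such that the following holds for all $\theta\in\R^n$.
\begin{enumerate}
\item[(i)] $P(\theta)\preceq M(z(\theta))$.
\item[(ii)] If $\|v\|_\theta\le\rho_0/\sqrt n$, then
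$\frac78P(\theta)\preceq P(\theta+v)\preceq\frac98P(\theta)$.
\item[(iii)] If $0\preceq\Sigma\preceq P(\theta)^{-1}$ and $c\in\R^n$, then
$|\tr(\Sigma\,\nabla^3\Psi(\theta)[c])|\le Cn\|c\|_\theta$.
\item[(iv)] $P(\theta)\preceq n^3I$ and $\log\det P(0)\ge-4n$.
\item[(v)] Let $\bar x$ be the centroid of $\cX$, and let $x^\circ=(1-\gamma)x+\gamma\bar x$ with
$x\in\cX$ and $0<\gamma\le1$. Then $\Psi(\theta)-\ip{\theta}{x^\circ}\ge-1-\log(1/\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\step1 The Brascamp--Lieb and Jensen inequalities give
$P(\theta)\preceq\E_{\pi_\theta}M(x)\preceq M(z(\theta))$. This is (i).

\step2 Write $P=P(\theta)$. For $x\sim\pi_\theta$, the vector $Y=\sqrt n\,P^{-1/2}(x-z(\theta))$ is
log-concave with mean zero and identity covariance, and
\[
\nabla^3\Psi(\theta)[c,u,v]=\sqrt n\;\E\big[\ip{P^{1/2}c}{Y}\ip{P^{1/2}u}{Y}\ip{P^{1/2}v}{Y}\big].
\]
By Cauchy--Schwarz and Borell's lemma,
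$|\nabla^3\Psi(\theta)[v,c,c]|\le C\sqrt n\,\|v\|_\theta\|c\|_\theta^2$ at every $\theta$.
Taking $c=v\neq0$ shows that $s\mapsto1/\|v\|_{\theta+sv}$ is $C\sqrt n$-Lipschitz. Hence, for small
$\rho_0$, the premise of (ii) implies $\|v\|_{\theta+sv}\le2\rho_0/\sqrt n$ for $s\in[0,1]$. Then
$|\frac{d}{ds}\log\|c\|^2_{\theta+sv}|\le2C\rho_0$ for every $c\ne0$, and (ii) follows.

\step3 Put $Q=P^{1/2}\Sigma P^{1/2}$. Since $\E Y=0$,
\[
|\tr(\Sigma\,\nabla^3\Psi(\theta)[c])|=\sqrt n\,\big|\E[\ip{P^{1/2}c}{Y}\ip{QY}{Y}]\big|
\le\sqrt n\,\|c\|_\theta\sqrt{\Var\ip{QY}{Y}}.
\]
As $0\preceq Q\preceq I$, the matrix $Q$ is a convex combination of orthogonal projections. The
thin-shell theorem applies to the corresponding marginals of $Y$, and standard deviation is convex.
So $\Var\ip{QY}{Y}\le Cn$, which proves (iii).

\step4 The first claim in (iv) follows from \eqref{eq:normal}. The density of $\pi_0$ is at most
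$e^n/\vol\cX$, and $\vol\cX\ge(2/\sqrt n)^n$. Gaussians maximize differential entropy for a given
covariance, so
\[
\tfrac12\log\det(2\pi e\,P(0)/n)\ge n\log(2/\sqrt n)-n.
\]
This gives the second claim. For (v), restrict the integral defining $\Psi$ to
$(1-\gamma)x+\gamma\cX$. This set has volume $\gamma^n\vol\cX$ and centroid $x^\circ$. Now use
$\phi\le1$ and Jensen's inequality.
\end{proof}

\subsection{Clipped random steps}

For $r>0$ define
\[
\tau(t)=\max\{-r,\min\{t,r\}\},\qquad \chi(t)=\min\{1,(r/|t|)^n\},\qquad \chi(0)=1.
\]
The function $\tau$ clips the step. The factor $\chi$ is chosen to make \eqref{eq:stepA} below an
identity.

\begin{lemma}
\label{lem:step}
There is a universal $\rho\in(0,\rho_0]$ such that the following holds with $r=\rho/\sqrt n$.
Fix $\theta,g\in\R^n$ and $b>0$, and put $z=z(\theta)$ and $P=P(\theta)$. Let $\xi$ be uniform on the
unit sphere, let $t=b\ip{g}{P^{1/2}\xi}$, and write $\tau=\tau(t)$. Set
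\begin{equation}
\label{eq:update}
\theta^+=\theta-\tau(t)P^{-1/2}\xi,\qquad b^+=b\,(1+\chi(t)/n),
\end{equation}
and $z^+=z(\theta^+)$. Then
\begin{align}
\E[\theta^+-\theta]&=-\E[b^+-b]\,g,\label{eq:stepA}\\
\E\big[b^+\ip{g}{z^+-z}\big]&\le-\tfrac{13}{16}\,\E\tau^2,\label{eq:stepB}\\
\E\big[(z^+-z)(z^+-z)^\top\big]&\preceq\frac{C\,\E\tau^2}{n}\,P.\label{eq:stepC}
\end{align}
\end{lemma}

\begin{proof}
The case $g=0$ is trivial. Otherwise put $q=bP^{1/2}g$, $e=q/\|q\|$ and $\xi_1=\ip{e}{\xi}$, so that
$t=\|q\|\xi_1$.

\step1 Apply the divergence theorem to the Lipschitz function $v\mapsto\tau(\ip{q}{v})$ on the unit ball.
A uniform point of the ball has the form $\varrho\xi$, where $\varrho$ is independent of $\xi$ and
$\Pr(\varrho\le s)=s^n$ on $[0,1]$. Therefore
\[
\E[\tau\xi]=\frac qn\Pr(\varrho|t|\le r)=\frac qn\,\E\chi(t).
\]
Multiplying by $-P^{-1/2}$ gives \eqref{eq:stepA}.

\step2 We record two moment bounds. We have $\E\xi_1^2=1/n$ and $\E\xi_1^4\le3/n^2$, so
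$\E|\xi_1|\ge1/\sqrt{3n}$ by H\"older's inequality. Both $|t|$ and $|\tau|$ are nondecreasing in
$|\xi_1|$. Chebyshev's association inequality thus gives
\begin{equation}
\label{eq:mom1}
\|q\|\,\E\tau^2\le r\sqrt{3n}\;\E|t|\,\E|\tau|\le\sqrt3\,\rho\,\E[t\tau].
\end{equation}
The ratio $\tau^2/\xi_1^2$ is nonincreasing in $|\xi_1|$. The same inequality, under the probability
measure with density $n\xi_1^2$, gives
\begin{equation}
\label{eq:mom2}
\E[\tau^2\xi_1^2]\le n\,\E\xi_1^4\;\E\tau^2\le\tfrac3n\,\E\tau^2.
\end{equation}

\step3 For $c\in\R^n$ and $\|v\|\le r$, let $\theta_v=\theta-P^{-1/2}v$ and
$F_c(v)=\ip{c}{z(\theta_v)-z}$. Thus $F_c(\tau\xi)=\ip{c}{z^+-z}$. We have
$\nabla F_c(v)=-P^{-1/2}P(\theta_v)c$. By Lemma~\ref{lem:mirror}(ii), $F_c$ is Lipschitz with constant
$\frac98\|c\|_\theta$. Its Laplacian along $e^\perp$ equals
$\tr(\Sigma\,\nabla^3\Psi(\theta_v)[c])$, where
\[
\Sigma=P^{-1/2}(I-ee^\top)P^{-1/2}\preceq\tfrac98P(\theta_v)^{-1}.
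\]
By Lemma~\ref{lem:mirror}(ii) and (iii), this Laplacian is at most $Cn\|c\|_\theta$ in absolute value.

Condition on $\xi_1$. Then $\tau$ is fixed, and $\tau\xi$ is uniform on a sphere with center
$\tau\xi_1e$ and radius at most $|\tau|$, lying in a hyperplane parallel to $e^\perp$.
In dimension $n-1$, the mean of a function over a sphere of radius $s$ differs from its central value
by at most $s^2/(2(n-1))$ times the largest absolute value of its Laplacian in the ball.
This fact and the Poincar\'e inequality on the sphere give
\begin{equation}
\label{eq:cond}
\big|\E[F_c(\tau\xi)\mid\xi_1]-F_c(\tau\xi_1e)\big|\le C\tau^2\|c\|_\theta,
\qquad
\Var[F_c(\tau\xi)\mid\xi_1]\le\frac{C\tau^2\|c\|_\theta^2}{n}.
\end{equation}
These constants do not depend on $\rho\le\rho_0$.

\step4 Since $P^{-1/2}e=g/\|g\|_\theta$, we have
$\ip{\nabla F_g(v)}{e}=-\|g\|_{\theta_v}^2/\|g\|_\theta\le-\frac78\|g\|_\theta$.
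As $\tau\xi_1\ge0$, it follows that $bF_g(\tau\xi_1e)\le-\frac78t\tau$.
The number $b^+\in[b,2b]$ depends only on $\xi_1$. By \eqref{eq:cond} and \eqref{eq:mom1},
\[
\E[b^+F_g(\tau\xi)]\le-\tfrac78\E[t\tau]+2C\|q\|\,\E\tau^2
\le-\big(\tfrac78-2\sqrt3\,C\rho\big)\E[t\tau].
\]
For small $\rho$ this implies \eqref{eq:stepB}, because $t\tau\ge\tau^2$.
Finally, \eqref{eq:cond} and the Lipschitz bound give
\[
\E F_c(\tau\xi)^2\le C\|c\|_\theta^2\;\E\big[\tau^2/n+\tau^2\xi_1^2+\tau^4\big].
\]
Using \eqref{eq:mom2} and $\tau^2\le1/n$, we obtain \eqref{eq:stepC}.
\end{proof}

\section{Proof of Theorem~\ref{th:general}}
\label{sec:upper}

We first describe the method. We then show that a Lyapunov function decreases in expectation, and
finally that the weight of the objective gap in this function grows fast enough.

\subsection{Constructing the method}

After rescaling $f$ and $\phi$ and shifting $\phi$, we may assume $L=R=1$ and $0\le\phi\le1$.

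\paragraph{Preprocessing.}
We spend $n+1$ queries to bound the oscillation of $f$. The function
$\delta(x)=\operatorname{dist}(x,\partial\cX)$ is concave on $\cX$. Let $x_c\in\intr\cX$ minimize
$\phi-\log\delta$. Then $\delta(x_c)\nabla\phi(x_c)$ is a supergradient of $\delta$ at $x_c$.
Since $\delta\ge0$, we get $\ip{\nabla\phi(x_c)}{x-x_c}\ge-1$ on $\cX$, and so
\[
0\le D_f(x,x_c)\le D_\phi(x,x_c)\le2\qquad\forall x\in\cX.
\]
By \eqref{eq:fd}, $n+1$ values give a vector $\hat g$ with
$|\ip{\hat g-\nabla f(x_c)}{x-x_c}|\le\frac12$ on $\cX$. Then $f-\ip{\hat g}{\cdot}$ has oscillation at
most $3$. Replace $\cX$ by
\[
\Big\{x\in\cX:\ \ip{\hat g}{x}\le\min_{u\in\cX}\ip{\hat g}{u}+3\Big\}.
\]
This convex body contains every minimizer of $f$, and $f$ has oscillation at most $6$ on it.
From now on $\cX$ denotes this body, in coordinates where \eqref{eq:normal} holds.

\paragraph{Iterations.}
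The state consists of $\theta\in\R^n$, weights $w,b>0$, a point $p\in\intr\cX$ and a matrix $S\succ0$.
With $z=z(\theta)$ and $P=P(\theta)$, we put
\[
A=w+b,\qquad x=\frac{wp+bz}{A},\qquad \Gamma=\tr\big((S+bP)^{-1}bP\big)\in(0,n).
\]
Thus $x$ averages a fixed point $p$ and a moving point $z$. Initially
\[
\theta=0,\qquad w=b=1,\qquad p=z(0),\qquad S=P(0).
\]
Let $r$ be as in Lemma~\ref{lem:step}, and let $\alpha\in(0,\frac12]$ be a small universal constant,
fixed in Proposition~\ref{prop:drift}. The method performs $J=\lfloor(N-n-1)/2\rfloor$ iterations of
the following three steps and returns the final $x$.
\begin{enumerate}
\item \emph{Transfer.} While $b(1+\Gamma)>\alpha n$, make the simultaneous assignments
\[
p\leftarrow\frac{wp+bz/2}{w+b/2},\qquad w\leftarrow w+\frac b2,\qquad
S\leftarrow S+\frac b2P,\qquad b\leftarrow\frac b2.
\]
\item \emph{Query.} Let $\bar b=b(1+1/n)$ and $y=(wp+\bar bz)/(w+\bar b)$. Draw $\xi$ uniformly from the
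unit sphere. With two values, compute an approximation $\hat t$ of
$t=b\ip{\nabla f(y)}{P^{1/2}\xi}$, to the accuracy specified in \eqref{eq:tolerance}.
\item \emph{Update.} Change $\theta$ and $b$ by \eqref{eq:update}, with $\hat t$ in place of $t$.
\end{enumerate}
The loop in the first step makes no queries and terminates because $\Gamma<n$. A transfer changes none
of $x$, $A$ and $\theta$. By Lemma~\ref{lem:mirror}(i) and the concavity of $M$, we have at all times
\begin{equation}
\label{eq:invariant}
S\preceq wM(p).
\end{equation}
An update increases $A$ by at most $b/n\le\alpha$, so $A\le J+2\le N$ throughout.

\subsection{Analyzing one iteration}

Let $x^\star$ minimize $f$, and let $x^\circ$ be the point of Lemma~\ref{lem:mirror}(v) for $x^\star$
and $\gamma=1/N$. Then $f(x^\circ)\le f(x^\star)+6/N$. Define
\[
\Phi=A\big(f(x)-f(x^\circ)\big)+\Psi(\theta)-\ip{\theta}{x^\circ}.
\]
Transfers leave $\Phi$ unchanged. Fix a state at the start of a query step, so that
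$b(1+\Gamma)\le\alpha n$. For $s\in\R$, let $\Phi^+(s,\xi)$ be the value of $\Phi$ after the update
\eqref{eq:update} made with $s$ in place of $t$.

\begin{proposition}
\label{prop:drift}
If $\alpha$ is a sufficiently small universal constant, then the update with the exact derivative
satisfies
\[
\E\big[\Phi^+(t,\xi)+\tfrac18\tau(t)^2\big]\le\Phi.
\]
\end{proposition}

\begin{proof}
Use the notation of Lemma~\ref{lem:step} with $g=\nabla f(y)$, and put $A^+=w+b^+$ and
$x^+=(wp+b^+z^+)/A^+$.

\step1 \emph{First-order terms.} The affine function $\ell(u)=f(y)+\ip{g}{u-y}-f(x^\circ)$ is at most
$f(u)-f(x^\circ)$. In particular $\ell(x^\circ)\le0$, so $\ell(z)\le\ip{g}{z-x^\circ}$. By relative
smoothness,
\begin{align*}
A^+\big(f(x^+)-f(x^\circ)\big)
&\le A^+\ell(x^+)+A^+D_\phi(x^+,y)\\
&=A\ell(x)+(b^+-b)\ell(z)+b^+\ip{g}{z^+-z}+A^+D_\phi(x^+,y)\\
&\le A\big(f(x)-f(x^\circ)\big)+(b^+-b)\ip{g}{z-x^\circ}+b^+\ip{g}{z^+-z}+A^+D_\phi(x^+,y).
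\end{align*}
Since $\|\theta^+-\theta\|_\theta=|\tau|\le r$, Lemma~\ref{lem:mirror}(ii) gives
\[
\Psi(\theta^+)-\Psi(\theta)-\ip{\theta^+-\theta}{x^\circ}
\le\ip{\theta^+-\theta}{z-x^\circ}+\tfrac9{16}\tau^2.
\]
Add these inequalities and take expectations. The terms containing $z-x^\circ$ cancel by
\eqref{eq:stepA}. With \eqref{eq:stepB} we obtain
\begin{equation}
\label{eq:drift1}
\E\Phi^+(t,\xi)\le\Phi-\tfrac14\E\tau^2+\E\big[A^+D_\phi(x^+,y)\big].
\end{equation}

\step2 \emph{The curvature term.} For $s\in[0,1]$ put
\[
b_s=(1-s)\bar b+sb^+,\qquad z_s=\frac{(1-s)\bar bz+sb^+z^+}{b_s},\qquad A_s=w+b_s,\qquad
x_s=\frac{wp+b_sz_s}{A_s}.
\]
Then $x_0=y$, $x_1=x^+$ and $b\le b^+\le b_s\le\bar b\le2b$. Both $A_s$ and $A_sx_s$ are affine in $s$.
For $\omega(s)=A_s\phi(x_s)$, differentiation gives
\[
A^+D_\phi(x^+,y)=\omega(1)-\omega(0)-\omega'(0),\qquad
\omega''(s)=A_s^{-1}\|v_s\|^2_{\nabla^2\phi(x_s)},
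\]
where
\[
v_s=A_s\frac{dx_s}{ds}=\frac{\bar b\,b^+}{b_s}(z^+-z)-(\bar b-b^+)(z_s-x_s).
\]
We bound the two summands of $v_s$ separately. By the concavity of $M$, \eqref{eq:invariant} and
Lemma~\ref{lem:mirror}(i),(ii),
\[
A_sM(x_s)\succeq wM(p)+(1-s)\bar bM(z)+sb^+M(z^+)\succeq\tfrac78(S+bP).
\]
By \eqref{eq:chord2}, applied to the chord from $p$ to $z_s$, we have
$A_s^{-1}\|z_s-x_s\|^2_{\nabla^2\phi(x_s)}\le8/b_s\le8/b$. Also $0\le\bar b-b^+\le b/n$, and
$b^+=\bar b$ unless $|t|>r$. Therefore
\[
A^+D_\phi(x^+,y)\le\tfrac12\max_{[0,1]}\omega''
\le5b^2\|z^+-z\|^2_{(S+bP)^{-1}}+\frac{8b}{n^2}\,\mathbf 1\{|t|>r\}.
\]
Now use \eqref{eq:stepC} and $\mathbf 1\{|t|>r\}\le n\tau^2/\rho^2$. This yields
\[
\E\big[A^+D_\phi(x^+,y)\big]\le\Big(\frac{5Cb\Gamma}{n}+\frac{8b}{n\rho^2}\Big)\E\tau^2
\le\alpha\Big(5C+\frac8{\rho^2}\Big)\E\tau^2.
\]
For small $\alpha$ the right-hand side is at most $\frac18\E\tau^2$, and \eqref{eq:drift1} completes
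the proof.
\end{proof}

\paragraph{Accuracy of the finite difference.}
The functions $\tau$ and $\chi$ are bounded and Lipschitz. For a fixed state, as $s$ and $\xi$ vary,
$\theta^+$ stays in a compact set and $x^+$ stays in a compact subset of $\intr\cX$. On that subset,
all convex functions with oscillation at most $6$ on $\cX$ share a Lipschitz constant. Hence
$s\mapsto\Phi^+(s,\xi)+\frac18\tau(s)^2$ has a Lipschitz constant $B>0$ that depends on the state, but
not on $\xi$, $f$ or $x^\circ\in\cX$. Using \eqref{eq:fd}, the method ensures that
\begin{equation}
\label{eq:tolerance}
|\hat t-t|\le\frac1{BN}.
\end{equation}
By Proposition~\ref{prop:drift}, conditionally on the past,
\begin{equation}
\label{eq:drift2}
\E\big[\Phi^+(\hat t,\xi)+\tfrac18\tau(\hat t)^2\big]\le\Phi+\frac1N.
\end{equation}

\subsection{Bounding the suboptimality gap}

Write $\Lambda=\log N$. The error is at most $6$ in any case, so it suffices to prove \eqref{eq:rate}
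when $N\ge C_0n\Lambda$, for a large universal constant $C_0$. In particular $J\ge N/4$.
A subscript $J$ refers to the final state.

\step1 \emph{Few steps are clipped.} Initially $\Phi\le12$, because $A=2$ and $\Psi(0)\le0$.
By Lemma~\ref{lem:mirror}(v) and $A_J\le N$,
\[
\Phi_J\ge A_J\big(f(x_J)-f(x^\star)\big)-7-\Lambda.
\]
Summing \eqref{eq:drift2} over the iterations gives
\[
\E\Big[A_J\big(f(x_J)-f(x^\star)\big)+\frac18\sum_{j=1}^J\tau(\hat t_j)^2\Big]\le20+\Lambda.
\]
The quantity in brackets is nonnegative. By Markov's inequality, with probability at least $2/3$,
\begin{equation}
\label{eq:good}
f(x_J)-f(x^\star)\le\frac{C\Lambda}{A_J}
\qquad\text{and}\qquad
\#\{j:|\hat t_j|>r\}\le\frac{C\Lambda}{r^2}\le\frac J2.
\end{equation}
The last inequality holds for large $C_0$. We work on this event.

\step2 \emph{There are many transfers.} Let $H$ be their total number. Each transfer halves $b$.
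No update decreases $b$, and each unclipped update multiplies it by $1+1/n$. Initially $b=1$, and
$b_J\le2\alpha n\le n$. Hence
\[
H\log2\ge\frac J2\log\Big(1+\frac1n\Big)-\log n\ge\frac N{16n}-\Lambda.
\]
For large $C_0$ this gives $H\ge N/(32n)$.

\step3 \emph{The transfers carry a large weight.} Let $b_i$ and $\Gamma_i$ be the values of $b$ and
$\Gamma$ just before the $i$th transfer. By the concavity of $\log\det$, this transfer increases
$\log\det S$ by at least
\[
\tr\big((S+\tfrac12b_iP)^{-1}\tfrac12b_iP\big)\ge\Gamma_i/2.
\]
By Lemma~\ref{lem:mirror}(iv), $\log\det S\ge-4n$ initially, while $S_J\preceq w_Jn^3I\preceq Nn^3I$.
Therefore $\sum_i\Gamma_i\le Cn\Lambda$. The transfer rule $b_i(1+\Gamma_i)>\alpha n$ now gives
\[
\sum_{i=1}^H\frac1{b_i}\le\frac{H+Cn\Lambda}{\alpha n}.
\]
Since $A_J\ge\frac12\sum_ib_i$, the Cauchy--Schwarz inequality yields
\[
\frac1{A_J}\le\frac2{H^2}\sum_{i=1}^H\frac1{b_i}
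\le C\Big(\frac1{nH}+\frac\Lambda{H^2}\Big)
\le C\Big(\frac1N+\frac{n^2\Lambda}{N^2}\Big).
\]
Together with \eqref{eq:good}, this proves \eqref{eq:rate}. \qed

\section{Proof of the deterministic lower bound}
\label{sec:lower}

In this section we prove Theorem~\ref{th:main}(b). Queries may lie anywhere in the closed simplex. Set
\begin{equation}
\label{eq:params}
K=4T+1,\qquad \beta=\frac1{100K^2},\qquad m=8\cdot10^4K^3,\qquad
\lambda=\frac1{Km}=\frac{\beta^2}8,\qquad \zeta=\frac\beta{2m}.
\end{equation}
We assume $d\ge12Km\zeta^{-4}$. The right-hand side is $O(T^{24})$, so this follows from $d\ge CT^{24}$.

\subsection{Hard instances and their properties}

Let $\vartheta$ be the $C^2$ function that vanishes on $(-\infty,-1]$ and has
$\vartheta''(s)=(1-|s|)_+$. Then $\vartheta(s)=s$ for $s\ge1$. For all $s$ we have
$\vartheta(s)\ge s_+$ and $0\le\vartheta(s)-s\vartheta'(s)\le\frac16$. For $s\ge0$ define a smoothing
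width and a truncation by
\[
\sigma(s)=\beta+\tfrac\beta2\,\vartheta(s/\beta-2),\qquad
\kappa(s)=s-\lambda\,\vartheta(s/\lambda-2).
\]
The function $\sigma$ is convex and equals $\beta$ on $[0,\beta]$. The function $\kappa$ is concave and
equals $s$ on $[0,\lambda]$. Moreover, for $s>0$,
\begin{equation}
\label{eq:scalar}
\begin{gathered}
s/2\le\sigma(s)\le\beta+s/2,\qquad 0\le\sigma'(s)\le\tfrac12,\qquad \sigma''(s)\le\tfrac3{2s},\\
0<\kappa(s)\le\min\{s,2\lambda\},\qquad 0\le\kappa'(s)\le\kappa(s)/s,\qquad |\kappa''(s)|\le\tfrac3s.
\end{gathered}
\end{equation}
We apply $\kappa$ to vectors entrywise. Given nonzero $v_1,\dots,v_K\in\R^d$, define, for $u\in\R^d_+$
and $\mu\in\R$,
\[
\sigma_k(u)=\sigma(\ip{|v_k|}{u}),\qquad
G(u,\mu)=\mu+\sum_{k=1}^K\sigma_k(u)\,
\vartheta\Big(\frac{-\ip{v_k}{u}-3k\beta-\mu}{\sigma_k(u)}\Big).
\]
Minimizing over $\mu$ gives a smoothed maximum of the affine functions $-\ip{v_k}{u}-3k\beta$.
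The minimum exists, because $G\ge\mu$ and $G$ is nonincreasing in $\mu$ for very negative $\mu$.
Our instances are
\begin{equation}
\label{eq:instance}
f(x)=\min_{\mu\in\R}G(\kappa(x),\mu)+3\sum_{i=1}^d\big(x_i-\kappa(x_i)\big).
\end{equation}

\begin{lemma}
\label{lem:class}
If $\sum_k|v_k|\le2$ entrywise, then $f\in\Ent(28)$.
\end{lemma}

\begin{proof}
\step1 The perspective $(a,s)\mapsto s\,\vartheta(a/s)$ is jointly convex for $s>0$. Its partial
derivatives in $a$ and $s$ lie in $[0,1]$ and $[0,\frac16]$, respectively. Its second derivative in the
direction $(\dot a,\dot s)$ is
\[
\vartheta''(a/s)\,\frac{(\dot a-\dot s\,a/s)^2}{s}\le\frac{(|\dot a|+|\dot s|)^2}{s}.
\]
Since each $\sigma_k$ is convex, $G$ is jointly convex. Also
$|\partial G/\partial u_i|\le2(1+\frac1{12})\le3$.

Let $u$ have positive entries, let $\eta\in\R^d$, and put $a_k=\ip{|v_k|}{|\eta|}$ and
$s_k=\ip{|v_k|}{u}$. By \eqref{eq:scalar} and the Cauchy--Schwarz inequality,
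\[
\nabla_u^2G[\eta,\eta]
\le\sum_k\Big(\frac{(3a_k/2)^2}{s_k/2}+\frac16\cdot\frac{3a_k^2}{2s_k}\Big)
\le5\sum_k\sum_i|(v_k)_i|\frac{\eta_i^2}{u_i}
\le10\sum_i\frac{\eta_i^2}{u_i}.
\]

\step2 Let $F(x,\mu)=G(\kappa(x),\mu)+3\sum_i(x_i-\kappa(x_i))$. Its second derivative in the direction
$(\eta,\nu)$ is the second derivative of $G$ in the direction $((\kappa'(x_i)\eta_i)_i,\nu)$, plus
\[
\sum_i\Big(3-\frac{\partial G}{\partial u_i}\Big)|\kappa''(x_i)|\,\eta_i^2.
\]
Both terms are nonnegative, so $F$ is jointly convex. For $\nu=0$, \eqref{eq:scalar} shows that their
sum is at most $(10+18)\sum_i\eta_i^2/x_i$. Thus $28h-F(\cdot,\mu)$ is convex for every $\mu$.

It follows that $f=\min_\mu F(\cdot,\mu)$ and $28h-f=\max_\mu(28h-F(\cdot,\mu))$ are both convex.
Their sum is differentiable on $\ri(\Delta_d)$, so $f$ is differentiable there, and hence $C^1$.
Finally, $f$ is continuous on $\Delta_d$, because $F(\cdot,\mu)$ is Lipschitz uniformly in $\mu$.
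\end{proof}

The next lemma supplies the vectors $v_k$.

\begin{lemma}
\label{lem:hidden}
Let $V\subseteq\R^d$ be a subspace of dimension at least $d/2$. Let $\cP$ be a set of at most $Kd$
nonnegative vectors, each of $\ell_1$-norm at most $1$, that includes the basis vectors
$e_1,\dots,e_d$. Then there are $v\in V$ and a set $I$ of $m$ coordinates such that
\[
\|v\|^2\le m,\qquad (v)_i\ge\tfrac15\quad\forall i\in I,\qquad
\ip{|v|}{p}\le\tfrac\beta2+\|p\|\quad\forall p\in\cP.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $V$. Call a coordinate $j$ \emph{good} if
$\Pi_{jj}\ge\frac14$. Since $\tr\Pi\ge d/2$ and $\Pi_{jj}\le1$, at least $d/3$ coordinates are good.
For $p\in\cP$ put $c_j(p)=\ip{|\Pi e_j|}{p}$. By Cauchy--Schwarz,
\[
c_j(p)\le\|p\|,\qquad \sum_jc_j(p)^2\le\sum_j\sum_ip_i\Pi_{ij}^2\le1.
\]
So the set $E(p)=\{j:c_j(p)>\zeta\}$ has at most $\zeta^{-2}$ elements.

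Join two good coordinates by an edge if they lie in a common set $E(p)$. This graph has at most
$Kd\zeta^{-4}/2$ edges, so its average degree is at most $3K\zeta^{-4}$. By Tur\'an's theorem it has an
independent set of size at least
\[
\frac{d/3}{1+3K\zeta^{-4}}\ge\frac{d\zeta^4}{12K}\ge m.
\]
Take an independent set $I$ of size $m$, and let $v=\sum_{j\in I}\Pi e_j$. Then $\|v\|^2\le m$.
Each $E(p)$ contains at most one element of $I$, so
\[
\ip{|v|}{p}\le\sum_{j\in I}c_j(p)\le m\zeta+\|p\|=\tfrac\beta2+\|p\|.
\]
If $i\in I$, then $i\in E(e_i)$. Hence $|\Pi_{ij}|\le\zeta$ for all other $j\in I$, and
$(v)_i\ge\frac14-m\zeta\ge\frac15$.
\end{proof}

\subsection{The resisting oracle and its consistency}

Fix a deterministic method. We may assume that it makes exactly $dT$ queries. Split them into $4T$
consecutive batches of size at most $\lceil d/4\rceil$, and regard the output $\hat x$ as batch $K$.
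We choose $v_k$ only after batch $k$ has ended.

\emph{During batch $k$}, the vectors $v_1,\dots,v_{k-1}$ are known. Define
\[
G_k(u,\mu)=\mu+\sum_{l<k}\sigma_l(u)\,\vartheta\Big(\frac{-\ip{v_l}{u}-3l\beta-\mu}{\sigma_l(u)}\Big)
+\beta\,\vartheta\Big(\frac{-3k\beta-\mu}{\beta}\Big).
\]
We answer each query by \eqref{eq:instance}, with $G_k$ in place of $G$.

\emph{After batch $k$}, let
\[
Z_k=\Big\{i:\ |(v_l)_i|>\frac1{100K}\ \text{for some }l<k\Big\}.
\]
Since $\|v_l\|^2\le m$, we have $|Z_k|\le10^4K^3m\le d/4-1$. Let $V$ consist of the vectors that vanish
on $Z_k$ and are orthogonal to $\kappa(x)$ for every $x$ in batch $k$. Then $\dim V\ge d/2$.
Let $\cP$ consist of $e_1,\dots,e_d$ and the vectors $\kappa(x)$ for all $x$ in batches $1,\dots,k$.
It has at most $d+dT+1\le Kd$ elements. Lemma~\ref{lem:hidden} gives $v_k$ and a set $I_k$.

Let $f$ be the instance \eqref{eq:instance} for the resulting $v_1,\dots,v_K$.

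\begin{proposition}
\label{prop:consistent}
The function $f$ belongs to $\Ent(28)$ and agrees with every answer given to the method.
\end{proposition}

\begin{proof}
\step1 Taking $p=e_i$ in Lemma~\ref{lem:hidden} gives $|(v_k)_i|\le1+\beta/2$. For each $i$, at most one
$k$ has $|(v_k)_i|>1/(100K)$, because all later vectors vanish at $i$. So $\sum_k|v_k|\le2$ entrywise,
and Lemma~\ref{lem:class} applies.

\step2 Let $x$ belong to batch $k$, and let $u=\kappa(x)$. By \eqref{eq:scalar} and \eqref{eq:params},
$\|u\|\le\sqrt{2\lambda}=\beta/2$. Thus, for every $l\ge k$, we have $\ip{|v_l|}{u}\le\beta$ and
$\sigma_l(u)=\beta$. Since $\ip{v_k}{u}=0$, it follows that
\[
G(u,\mu)-G_k(u,\mu)=\sum_{l>k}\beta\,\vartheta\Big(\frac{-\ip{v_l}{u}-3l\beta-\mu}{\beta}\Big)\ge0.
\]
Put $\mu_k=-(3k+1)\beta$. For $\mu\ge\mu_k$, every argument of $\vartheta$ in this sum is at most $-1$,
so the sum vanishes. For $\mu\le\mu_k$, the last term of $G_k$ has slope $-1$ in $\mu$, so
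$G_k(u,\cdot)$ is nonincreasing there. Hence $G_k(u,\cdot)$ attains its minimum on $[\mu_k,\infty)$, and
$\min_\mu G(u,\mu)=\min_\mu G_k(u,\mu)$. The answer at $x$ was therefore $f(x)$.
\end{proof}

Since the method is deterministic, it makes the same queries and returns the same $\hat x$ when run
on $f$.

\subsection{Bounding the suboptimality gap}

\step1 \emph{The output.} We have $\ip{v_K}{\kappa(\hat x)}=0$. Keeping only the $K$th summand of $G$
and using $\vartheta(s)\ge s$, we get
\[
f(\hat x)\ge-3K\beta=-\frac3{100K}.
\]

\step2 \emph{A better point.} The set $I_k$ is disjoint from $Z_k$, and it is contained in $Z_l$ for
$l>k$. So the sets $I_k$ are pairwise disjoint, and $|v_k|\le1/(100K)$ on $I_l$ whenever $l\ne k$.
Let $\bar x$ be uniform on $\bigcup_kI_k$. Its nonzero entries equal $\lambda$, so
$\kappa(\bar x)=\bar x$. By \eqref{eq:scalar} and $K\ge5$, for every $k$,
\[
\ip{v_k}{\bar x}-\sigma_k(\bar x)\ge\ip{v_k-\tfrac12|v_k|}{\bar x}-\beta
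\ge\frac1{10K}-\frac3{200K}-\frac1{100K^2}\ge\frac8{100K}.
\]
At $\mu=-8/(100K)$, all $K$ summands in $G(\bar x,\mu)$ therefore vanish, and $f(\bar x)\le-8/(100K)$.

We conclude that $f(\hat x)-\min f\ge1/(20K)\ge1/(100T)$. Multiplying the answers and the instance by
$L/28$ proves Theorem~\ref{th:main}(b). \qed

\section{Quantum extension and the logarithmic barrier}
\label{sec:ext}

\subsection{Von Neumann entropy}

On Hermitian positive semidefinite $d\times d$ matrices, let
\begin{equation}
\label{eq:vn}
\phi(X)=\tr(X\log X-X+I)=D_\phi(X,I).
\end{equation}
In an eigenbasis of $X\succ0$, with eigenvalues $\lambda_i$,
\begin{equation}
\label{eq:vnhess}
\nabla^2\phi(X)[H,H]=\sum_{i,j}\frac{|H_{ij}|^2}{\mathsf m(\lambda_i,\lambda_j)},
\qquad \mathsf m(a,b)=\int_0^1a^sb^{1-s}\,ds.
\end{equation}
Hence $\ip{M(X)H}{H}=\int_0^1\tr(HX^sHX^{1-s})\,ds$. Lieb's concavity theorem \cite{Lieb} states that
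the integrand is concave in $X\succ0$, for every Hermitian $H$ and $s\in[0,1]$. So $\phi$ is admissible
on every compact convex set of positive semidefinite matrices that contains a positive definite one.
The spectraplex $\{X\succeq0:\tr X=1\}$ has dimension $d^2-1$, and $\phi$ has oscillation $\log d$ on
it. Theorem~\ref{th:general} gives the following result for the quantum class of \cite{AO}.

\begin{corollary}
Let $d\ge2$ and $1\le T\le d^2$ be integers. Let $f$ be continuous and convex on the spectraplex, $C^1$
in its relative interior, and $L$-smooth relative to $\tr(X\log X)$. A randomized method using $d^2T$
exact values reaches error $O(L\log^3(d)/T^2)$ with probability at least $2/3$.
\end{corollary}

\subsection{The logarithmic barrier}

Let $\psi(X)=-\log\det X$. Let $\cC$ be a closed convex set of positive semidefinite $d\times d$
matrices, of dimension $n\ge3$, and let $\cC_+$ be the set of its positive definite elements.
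Sets of diagonal matrices give the potential $-\sum_i\log x_i$ on the orthant and on its closed convex
subsets.

\begin{theorem}
\label{th:barrier}
Let $f$ be $C^1$ on a neighborhood of $\cC_+$ in the affine hull of $\cC$, with
$0\le D_f\le LD_\psi$ on $\cC_+\times\cC_+$. Suppose that we are given $X_0\in\cC_+$ and $B\ge1$ with
$f(X_0)-\inf_{\cC_+}f\le LB$. For every $T\ge1$, a randomized method using
\[
O\big((nT+T^2)\log^6(2dTB)\big)
\]
exact values of $f$ on $\cC_+$ returns $\hat X\in\cC_+$ such that, with probability at least $2/3$,
\[
f(\hat X)-f(X)\le\frac{L\,(D_\psi(X,X_0)+1)}{T^2}\qquad\forall X\in\cC_+.
\]
\end{theorem}

\begin{proof}
Assume $L=1$. Put $\mu=T^{-2}$, $U=10BT^2$ and $F=f+\mu D_\psi(\cdot,X_0)$. The function $f$ is bounded
below, and $D_\psi(\cdot,X_0)$ has compact sublevel sets in the positive definite cone. So $F$ has a
minimizer $X^\star$ on $\cC_+$. Define
\[
\cE(W)=2\big(F(W)-F(X^\star)\big)+\mu D_\psi(X^\star,W).
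\]
Then $\cE(X_0)\le3B$. It suffices to find $\hat X$ with $\cE(\hat X)\le2\mu$, because then
$f(\hat X)\le F(\hat X)\le F(X)+\mu$ for all $X\in\cC_+$.

We describe a round that turns a point $W\in\cC_+$ with $\cE(W)\le3B$ into a point $Y\in\cC_+$ with
\begin{equation}
\label{eq:round}
\cE(Y)\le\tfrac12\cE(W)+\tfrac12\mu.
\end{equation}
The bound $3B$ is then preserved, and $O(\log U)$ rounds suffice. Since $D_\psi$ is invariant under
congruence, we may assume that $W=I$.

\step1 \emph{An entropic subproblem.} We have $D_\psi(X^\star,I)\le3BT^2$ and
$\lambda-1-\log\lambda\ge\lambda/2-1$. Hence $X^\star\preceq UI$. For $0<\lambda\le U$,
\[
\lambda\log\lambda-\lambda+1\le C_1\log U\cdot(\lambda-1-\log\lambda)
\]
with a universal $C_1\ge1$. For $\lambda\le e^2$ this follows by comparing second derivatives, and for
$\lambda\ge e^2$ it follows from $\lambda-1-\log\lambda\ge\lambda/2$. With $\phi$ as in \eqref{eq:vn}
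and $\mu'=\mu/(2C_1\log U)$, we get
\begin{equation}
\label{eq:compare}
\mu'\phi(X^\star)\le\tfrac12\mu D_\psi(X^\star,I).
\end{equation}
Define
\[
G=F+\mu'\phi,\qquad \cK=\big\{\tfrac12(I+X):X\in\cC,\ X\preceq UI\big\}\subseteq\cC_+.
\]
The set $\cK$ is compact and convex, has dimension $n$, and consists of matrices with spectrum in
$[\frac12,U]$. On this interval $\mathsf m(a,b)\le\max\{a,b\}\le2ab$. Since
$\nabla^2\psi(X)[H,H]=\sum_{i,j}|H_{ij}|^2/(\lambda_i\lambda_j)$, formula \eqref{eq:vnhess} gives
$\nabla^2\psi\preceq2\nabla^2\phi$ on $\cK$. Therefore
\begin{equation}
\label{eq:sandwich}
\mu'D_\phi\le D_G\le5D_\phi\qquad\text{on }\cK\times\cK.
\end{equation}

\step2 \emph{Its minimizer halves $\cE$.} Let $W^+$ minimize $G$ on $\cK$. The optimality condition,
tested at $\frac12(I+X^\star)\in\cK$, gives
\begin{align*}
0&\le\ip{\nabla G(W^+)}{I-W^+}+\ip{\nabla G(W^+)}{X^\star-W^+}\\
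&\le G(I)+G(X^\star)-2G(W^+)-\mu D_\psi(X^\star,W^+).
\end{align*}
The second line uses $D_G\ge\mu D_\psi\ge0$ on $\cC_+\times\cC_+$. Now $G(I)=F(I)$ and
$G(W^+)\ge F(W^+)$. Together with \eqref{eq:compare}, this yields $\cE(W^+)\le\frac12\cE(I)$.

\step3 \emph{Solving the subproblem.} For $X,Y\in\cK$, let $k(s)$ be the second derivative of $\phi$
along the chord from $Y$ to $X$. By \eqref{eq:vnhess}, $\max k\le2U\min k$. Combining this with
\eqref{eq:chord1}, we obtain
\begin{equation}
\label{eq:swap}
D_\phi(X,Y)\le\int_0^1k(s)\,ds\le2(1+\log U)\min k\le4(1+\log U)D_\phi(Y,X).
\end{equation}
Suppose that $Y\in\cK$ satisfies $G(Y)-G(W^+)\le\varepsilon$. By optimality and \eqref{eq:sandwich},
$D_\phi(Y,W^+)\le\varepsilon/\mu'$. By \eqref{eq:swap}, $W^+$ belongs to the $n$-dimensional compact
convex set
\[
\{X\in\cK:D_\phi(X,Y)\le R'\},\qquad R'=4(1+\log U)\,\varepsilon/\mu'.
\]
Apply Theorem~\ref{th:general} to $G$ on this set, with potential $D_\phi(\cdot,Y)$ and smoothness
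constant $5$. Since $R'/\varepsilon=O(T^2\log^2U)$, it reduces the error to $\varepsilon/2$, with
probability at least $2/3$, using
\begin{equation}
\label{eq:cost}
O\big((nT+T^2)\log^3(dU)\big)
\end{equation}
values. We start from $Y=I$ and $\varepsilon=2B$. This is valid because
$G(I)-G(W^+)\le F(I)-F(X^\star)\le\frac12\cE(I)$.

\step4 \emph{Accuracy and total cost.} By \eqref{eq:vnhess}, $\phi$ is $(1/U)$-strongly convex on $\cK$
in the Frobenius norm. So an error of at most $\varepsilon$ implies
$\|Y-W^+\|_F^2\le2U\varepsilon/\mu'$. Up to an additive constant,
\[
\cE=2G-2\mu'\phi+\mu D_\psi(X^\star,\cdot).
\]
The gradients of $\phi$ and $D_\psi(X^\star,\cdot)$ at $X$ are $\log X$ and
$X^{-1}-X^{-1}X^\star X^{-1}$. On $\cK$ both have Frobenius norm $O(\sqrt d\,U)$. Hence, for a large
universal $C$, the accuracy $\varepsilon=(dU)^{-C}$ gives $\cE(Y)\le\cE(W^+)+\mu/2$. This proves
\eqref{eq:round}.

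Each round thus needs $O(\log(dU))$ halvings of $\varepsilon$, and there are $O(\log^2(dU))$ halvings in
all. For each halving we make $O(\log(dU))$ independent runs and keep the output with the smallest value
of $G$. By a union bound, all halvings succeed with probability at least $2/3$. Multiplying by
\eqref{eq:cost} gives the stated number of values.
\end{proof}

\end{document}
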